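# Stability of covariance matrices for Gaussian processes with functional inputs: the squared exponential is the only exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Increasing-domain results on covariance parameter estimation require the eigenvalues of the covariance matrices to stay bounded and bounded away from zero. For Euclidean inputs and the usual kernels, the lower bound follows from a minimal distance between the inputs. In a Hilbert space it does not, and it has been taken as an assumption. We show that, for separated inputs, the upper bound implies the lower bound for every continuous isotropic covariance function except the squared exponential. For the squared exponential the implication is false, but it becomes true when the upper bound is assumed at any longer length-scale. The estimates involve neither the number of inputs nor a dimension. We deduce, for each kernel, the exact growth rate of the design up to which the lower bound is automatic. We also obtain the asymptotic normality of the maximum likelihood estimator for designs that are not close to any finite-dimensional subspace.

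## 1. Introduction

Gaussian processes (GPs) are standard models for an unknown function in spatial statistics, machine learning and computer experiments [16, 19]. Their covariance function, or kernel, is usually selected in a parametric family by maximum likelihood (ML). Both the likelihood and the predictor involve the inverse of the covariance matrix of the observations.

In increasing-domain asymptotics, where the inputs keep a minimal distance from each other, the analysis of ML rests on two bounds [2, 13]. The largest eigenvalue of the covariance matrix must stay bounded, and the smallest must stay away from zero. The first can be checked by summing covariances. The second depends on cancellations. In $\mathbb R^d$ it is obtained by Fourier analysis, both in approximation theory [5, 15, 21] and in statistics [2, 3]; see [7, 22] for recent estimates. The constants deteriorate as $d$ grows. Gassiat and Naulet [8] instead bound the smallest eigenvalue of a Gaussian kernel matrix in terms of the number of separated points. Neither type of estimate is uniform over growing designs in infinite dimension.

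Reding, López-Lopera and Bachoc [17] extended the increasing-domain theory to inputs in a Hilbert space. They prove the upper bound under a *tail condition* (their Condition 3.2): in some orthonormal basis, all but finitely many coordinates of the inputs are dominated by one square-summable sequence. They assume the lower bound (their Condition 3.4), and observe that it holds in the presence of a nugget effect.

We ask whether the two bounds are really separate hypotheses. **For separated functional inputs, does the upper bound already imply the lower bound?** For the Szegő kernel, the corresponding statement is Carleson's interpolation theorem [6]. Aleman, Hartz, McCarthy and Richter [1] extended it to kernels with the complete Pick property, which we do not assume. To our knowledge, the question has not been considered for the class of isotropic covariance functions.

We answer it for every continuous isotropic kernel. The implication holds if and only if the kernel is not a squared exponential (Theorem 4.5). The positive part comes from an inequality for the squared exponential itself: its smallest eigenvalue is bounded below in terms of its largest eigenvalue at any longer length-scale (Theorem 4.3). The starting point is the trace argument behind Vybíral's variant of the Schur product theorem [20]; see also [9]. That argument loses a factor equal to the number of points. We remove this loss by using Schatten quasi-norms, and then continue analytically in the length-scale.

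Two consequences follow. First, we determine how fast the number of inputs in a ball may grow before the lower bound can fail (Theorem 4.6). For the kernel $e^{-tr^2}$, the threshold is $e^{tr^2}$ inputs in a ball of radius $r$, whereas the tail condition only allows polynomially many. Second, we prove the asymptotic normality of the ML estimator of the variance and the length-scale with neither the tail condition nor an assumed lower bound (Theorem 5.2).

Section 2 introduces the model and Section 3 the conditions on the inputs. Section 4 contains the eigenvalue bounds, and Section 5 applies them to ML. Section 6 gives examples and Section 7 concludes. The lemmas are proved in Appendices A and B.

## 2. Isotropic Gaussian processes with functional inputs

### 2.1 Generalities

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space with norm $\|\cdot\|$. Complex spaces are included by viewing them as real ones. By an *isotropic covariance function* we mean a continuous, non-constant function $F:[0,\infty)\to\mathbb R$ such that $F(\|f-g\|)$ is positive semidefinite on $\mathcal H$. By Schoenberg's theorem [18], these are exactly the functions

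$$F(r)=\int_{[0,\infty)}e^{-ur^2}\,\mu(du),\tag{1}$$

where $\mu$ is a finite positive measure with $\mu((0,\infty))>0$. The Matérn, power exponential and Cauchy kernels are of this form. The function $F$ is a *squared exponential* (SE) when $\mu$ is concentrated at one point.

A *design* is a triangular array $(f_1^n,\dots,f_n^n)_{n\ge1}$ in $\mathcal H$, for instance the initial segments of a sequence. We drop the superscript and write

$$d_{ij}=\|f_i-f_j\|,\qquad R=(F(d_{ij}))_{i,j\le n},\qquad G_z=(e^{-zd_{ij}^2})_{i,j\le n}\quad(z\in\mathbb C).$$

For $s\ge0$ the matrix $G_s$ is positive semidefinite, and we set $\Lambda_s=\lambda_{\max}(G_s)\ge1$. We call the design *stable for $F$* if

$$\inf_n\lambda_{\min}(R)>0.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\circ$ for the entrywise product and $\preceq$ for the order of symmetric matrices. If $A$ has finite rank and $p>0$, then $\|A\|_p^p$ is the sum of the $p$-th powers of its singular values. Thus $\|\cdot\|_2$ is the Frobenius norm.

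### 2.2 Maximum likelihood

For estimation, we fix $F$ with $F(0)=1$ and consider the family

$$K_\theta(f,g)=\theta_1F\big(\sqrt{\theta_2}\,\|f-g\|\big),\qquad\theta\in(0,\infty)^2,\tag{2}$$

with covariance matrices $R_\theta$. The parameter set $\Theta$ is a compact rectangle in $(0,\infty)^2$ with lower left corner $(\underline\theta_1,\underline\theta_2)$. We observe $y\sim\mathcal N(0,R_{\theta_0})$, with $\theta_0$ interior to $\Theta$. The ML estimator $\widehat\theta_n$ is a measurable minimizer over $\Theta$ of

$$\mathcal L_n(\theta)=\frac1n\ln\det R_\theta+\frac1n\,y^\top R_\theta^{-1}y.$$

The Fisher information per observation is the matrix $M_n$ with entries

$$(M_n)_{kl}=\frac1{2n}\operatorname{tr}\big(R_\theta^{-1}\,\partial_kR_\theta\,R_\theta^{-1}\,\partial_lR_\theta\big)\Big|_{\theta=\theta_0}.$$

## 3. Conditions on the inputs

The first condition defines the increasing-domain framework.

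**Condition 3.1.** There is $\Delta>0$ such that $d_{ij}\ge\Delta$ for all $n$ and all $i\ne j$.

It is necessary for stability, because $\lambda_{\min}(R)\le F(0)-F(d_{ij})$ for $i\neq j$. It is not sufficient for any $F$. Indeed, on the cube $\{0,1\}^d$ the matrix $R$ has the eigenvalue $\int(1-e^{-u})^d\mu(du)$, which tends to zero as $d\to\infty$.

The second condition is the upper bound.

**Condition 3.2.** We have $\sup_n\lambda_{\max}(R)<\infty$.

It holds whenever the row sums of $R$ are bounded. These can be estimated through the counting function

$$N(r)=\sup_n\max_{j\le n}\#\{i\le n:\ d_{ij}\le r\}.$$

The next condition depends on a rate $\kappa>0$.

**Condition 3.3.** There is $C<\infty$ such that $N(r)\le Ce^{\kappa r^2}$ for all $r\ge0$.

Under Condition 3.1, the tail condition of [17] implies Condition 3.3 for every $\kappa$. To see this, choose $d$ so that all inputs lie within $\Delta/4$ of the span of the first $d$ basis vectors. Their projections on this span are $\Delta/2$-separated, and comparing volumes gives $N(r)\le(1+4r/\Delta)^d$.

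The last condition is only used for estimation. Let $\pi_n(r)$ be the proportion of indices $j\le n$ for which $d_{ij}\le r$ for some $i\ne j$.

**Condition 3.4.** There is $r<\infty$ such that $\liminf_n\pi_n(r)>0$.

## 4. Eigenvalue bounds

The lemmas of this section are proved in Appendix A.

### 4.1 Comparison of two length-scales

We begin with some elementary facts.

**Lemma 4.1.** *Let $s,t>0$.*

*(a) If $|A_{ij}|\le B_{ij}$ for all $i,j$, then $\|A\|_{\rm op}\le\|B\|_{\rm op}$. In particular, $\|G_z\|_{\rm op}\le\Lambda_s$ when $\operatorname{Re}z\ge s$.*

*(b) For every $j$, $\sum_iR_{ij}^2\le F(0)\lambda_{\max}(R)$. In particular, $\sum_ie^{-2sd_{ij}^2}\le\Lambda_s$.*

*(c) Under Condition 3.1, $\|G_T-I\|_{\rm op}\le\Lambda_se^{-(T-s)\Delta^2}$ for $T\ge s$.*

*(d) We have $\lambda_{\max}(R)\ge\mu([0,s])\,\Lambda_s$ and $\lambda_{\min}(R)\ge\mu([t,\infty))\,\lambda_{\min}(G_t)$.*

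The next lemma is the main step. It says that a vector which is almost annihilated by $G_t$ is almost annihilated by $G_z$ for all complex $z$ in a disc around $t$. No separation is needed.

**Lemma 4.2.** *Let $0<s<s'<t$ and let $a\in\mathbb R^n$ be a unit vector. For every $z\in\mathbb C$ with $|z-t|\le t-s'$,*

$$|G_za|\le\Lambda_s\,\big(a^\top G_ta\big)^{(1-s/s')/2}.$$

On the other hand, $G_T$ is close to the identity for large $T$. Comparing these two facts gives the following estimate.

**Theorem 4.3.** *Assume Condition 3.1. Let $0<s<t$ and $\ell=\ln(2\Lambda_s)$. Then, for every $n$,*

$$\lambda_{\min}(G_t)\ \ge\ \exp\left(-\frac{5t\,\ell}{t-s}\,\max\Big\{1,\frac{\ell}{(t-s)\Delta^2}\Big\}\right).\tag{3}$$

**Proof.** Let $q=\lambda_{\min}(G_t)\in[0,1]$, and let $a$ be a corresponding real unit eigenvector. Put $c=t-s$ and $L=\max\{1,\ell/(c\Delta^2)\}$. The Möbius map

$$z(\zeta)=s+\frac{4c}{5}\,\frac{1+\zeta}{1-\zeta}$$

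sends the unit disc onto the half-plane $\operatorname{Re}z>s$. It sends the disc $|\zeta|\le1/3$ onto the disc with diameter $[s+2c/5,\,s+8c/5]$, that is, onto $|z-t|\le3c/5$.

The function $h(\zeta)=a^\top G_{z(\zeta)}a/\Lambda_s$ is holomorphic on the unit disc, and $|h|\le1$ by Lemma 4.1(a). Apply Lemma 4.2 with $s'=s+2c/5$. Since $1-s/s'\ge2c/(5t)$, we get

$$|h(\zeta)|\le q^{c/(5t)}\qquad\text{for }|\zeta|\le1/3.\tag{4}$$

Let $\zeta_0=(5L-4)/(5L+4)$, so that $z(\zeta_0)=s+cL\ge s+\ell/\Delta^2$. Lemma 4.1(c) gives $\|G_{z(\zeta_0)}-I\|_{\rm op}\le1/2$. Hence

$$h(\zeta_0)\ge\frac1{2\Lambda_s}=e^{-\ell}.\tag{5}$$

In particular, $h$ is not identically zero, so $q>0$.

If $\zeta_0\le1/3$, then (4) and (5) give $\ln(1/q)\le5t\ell/c$, which implies (3). Otherwise, we apply Hadamard's three-circle theorem, with the outer radius tending to one. It yields

$$e^{-\ell}\le q^{\beta c/(5t)},\qquad\beta=\frac{\ln(1/\zeta_0)}{\ln3}\ge\frac{8}{5L\ln3}\ge\frac1L.$$

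Thus $\ln(1/q)\le5t\ell L/c$, which is (3). ∎

Example 6.2 shows that the power $\ell^2$ in (3) cannot be replaced by a smaller power of $\ell$.

### 4.2 When the upper bound implies the lower bound

The estimate (3) degenerates as $s\uparrow t$. The following lemma shows that this is unavoidable. Its inputs are indexed by a tree, and are placed so that the normalized sums of the GP over successive generations behave like a moving average $\xi_k+\xi_{k-1}$ of white noise.

**Lemma 4.4.** *There are finite sets $X_m\subset\mathcal H$, $m\ge2$, whose minimal distances tend to infinity, and on which the matrices $G_1$ satisfy*

$$\limsup_{m\to\infty}\lambda_{\max}(G_1)\le4,\qquad\lim_{m\to\infty}\lambda_{\min}(G_1)=0.$$

We can now answer the question of the introduction.

**Theorem 4.5.** *Let $F$ be an isotropic covariance function with $F(0)=1$.*

*(i) If $F$ is not an SE, then every design satisfying Conditions 3.1 and 3.2 is stable for $F$. More precisely, there is a constant $C_F$, depending only on $F$, such that under Condition 3.1*

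$$\lambda_{\min}(R)\ge\exp\Big(-C_F\,(1+\Delta^{-2})\,\ln^2\big(2\lambda_{\max}(R)\big)\Big).$$

*(ii) If $F$ is an SE, then for every $\Delta>0$ there is a $\Delta$-separated sequence such that $\lambda_{\max}(R)\le5$ for all $n$ and $\lambda_{\min}(R)\to0$.*

**Proof.** (i) The support of $\mu$ contains two points $u_1<u_2$. Fix $s$ and $t$ with $u_1<s<t<u_2$. Then $\mu([0,s])$ and $\mu([t,\infty))$ are both positive. The first inequality of Lemma 4.1(d) gives

$$\ln2\le\ell\le\ln\frac{2\lambda_{\max}(R)}{\mu([0,s])}.$$

Insert this in (3) and use the second inequality of Lemma 4.1(d). Since $\lambda_{\max}(R)\ge1$, all the constants can be absorbed in $C_F$.

(ii) After rescaling, we may assume that $F(r)=e^{-r^2}$. Keep only the sets $X_m$ of Lemma 4.4 with $m$ so large that $X_m$ is $\Delta$-separated and has $\lambda_{\max}(G_1)\le9/2$. Translate them one after the other, so that $X_m$ is at distance at least $\Delta$ from the earlier sets, and so that the covariances between $X_m$ and the earlier sets sum to at most $2^{-m-1}$. List all the points in a sequence, set by set.

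The matrix $R$ is then the sum of a block-diagonal matrix of norm at most $9/2$ and a symmetric nonnegative matrix with row sums at most $1/2$. Hence $\lambda_{\max}(R)\le5$. The matrix of each $X_m$ is eventually a principal submatrix of $R$, so $\lambda_{\min}(R)\to0$. ∎

Stability is elementary in two cases. If $\mu$ has unbounded support, as for the Matérn kernels, it follows from Conditions 3.1 and 3.2 by Lemma 4.1(c) and (d). If some finite-dimensional projection of the design is separated, it follows from the Euclidean bounds and the Schur product theorem. Theorem 4.3 is needed for the remaining cases, such as a sum of two SE kernels on a general design.

### 4.3 The critical growth of the design

We now replace Condition 3.2 by a purely geometric condition. The counterexamples below are greatest common divisor matrices, of the kind studied by Lindqvist and Seip [12].

**Theorem 4.6.** *(i) Let $F$ be given by (1) and let $\kappa>0$. All designs satisfying Condition 3.1 and Condition 3.3 with rate $\kappa$ are stable for $F$ if and only if $\mu((\kappa,\infty))>0$. For $F(r)=e^{-tr^2}$, this means $\kappa<t$.*

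*(ii) Let $\Phi\ge1$ be nondecreasing, with $r^{-2}\ln\Phi(r)\to\infty$ as $r\to\infty$. There is a separated sequence with $N\le\Phi$ that is not stable for any isotropic covariance function.*

**Proof.** Suppose first that $\mu((\kappa,\infty))>0$. Choose $\kappa<s<t$ with $\mu([t,\infty))>0$. Under Condition 3.3,

$$\Lambda_s\le\max_j\sum_ie^{-sd_{ij}^2}\le\int_0^\infty N(\sqrt x)\,se^{-sx}\,dx\le\frac{Cs}{s-\kappa}.\tag{6}$$

Theorem 4.3 and Lemma 4.1(d) give stability.

For the negative statements, take orthonormal vectors $e_p$ indexed by the primes. For a finite set $J$ of primes, put

$$f_J=\kappa^{-1/2}\sum_{p\in J}\sqrt{\ln p}\;e_p,\qquad\text{so that}\qquad e^{\kappa\|f_J-f_{J'}\|^2}=\prod_{p\in J\triangle J'}p.$$

These points are separated. By unique factorization, $N(r)\le e^{\kappa r^2}$.

Restrict to the subsets $J$ of a finite set $\mathcal P$ of primes. Then $G_u$ is the tensor product, over $p\in\mathcal P$, of the $2\times2$ matrices with diagonal entries $1$ and off-diagonal entries $p^{-u/\kappa}$. The vector $((-1)^{\#J})_J$ is an eigenvector of every $G_u$. Therefore

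$$\lambda_{\min}(R)\le\int\prod_{p\in\mathcal P}\big(1-p^{-u/\kappa}\big)\,\mu(du)\le F(0)\prod_{p\in\mathcal P}\Big(1-\frac1p\Big)+\mu((\kappa,\infty)).\tag{7}$$

Since $\sum_p1/p=\infty$, the last product can be made arbitrarily small. If $\mu((\kappa,\infty))=0$, an enumeration of all the $f_J$ is thus not stable. This completes (i).

For (ii), choose for each integer $m\ge1$ a radius $r_m\ge1$ such that $e^{mr^2}\le\Phi(r)$ for $r\ge r_m$. Choose a finite set $\mathcal P_m$ of primes larger than $e^{mr_m^2}$, with $\prod_{p\in\mathcal P_m}(1-1/p)\le1/m$. Let $W_m=\{f_J:J\subset\mathcal P_m\}$, constructed with $\kappa=m$. This set is $r_m$-separated, so its counting function is at most $\Phi$. By (7), its smallest eigenvalue is at most $F(0)/m+\mu((m,\infty))$, which tends to zero for every $F$.

Translate $W_m$ to distance at least $D_m\ge1$ from the earlier sets, where $\Phi(D_m)\ge\#W_1+\dots+\#W_m$. Suppose that a ball of radius $r$ centered at an input meets several sets, the last of which is $W_m$. Then $r\ge D_m$, so the ball contains at most $\Phi(r)$ inputs. The union of the $W_m$ is the required sequence. ∎

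Below the critical growth, the lower bound is uniform over parametric families.

**Corollary 4.7.** *Assume Condition 3.1 and $\ln N(r)=o(r^2)$ as $r\to\infty$. Let $(F_\theta)$ be isotropic covariance functions indexed by a compact set, with $F_\theta(0)$ and $F_\theta(1)$ continuous in $\theta$. Then their covariance matrices satisfy $\inf_n\inf_\theta\lambda_{\min}(R_\theta)>0$. In particular, for such families, Condition 3.4 of [17] follows from Conditions 3.1 and 3.2 of that paper.*

**Proof.** By (6) and Theorem 4.3, $\inf_n\lambda_{\min}(G_t)>0$ for every $t>0$. Moreover,

$$0<F_\theta(0)-F_\theta(1)=\int(1-e^{-u})\,\mu_\theta(du)\le tF_\theta(0)+\mu_\theta([t,\infty)).$$

By compactness, $\inf_\theta\mu_\theta([t,\infty))>0$ for small $t$. We conclude by Lemma 4.1(d). ∎

The corollary also covers approximated inputs, and the approximation errors need not tend to zero. Errors of norm at most $b<\Delta/2$ leave a separated design with counting function at most $N(r+2b)$.

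For the most common kernels, we obtain a complete description of the designs on which both bounds hold.

**Corollary 4.8.** *In the model (2), suppose that $-r^{-\alpha}\ln F(r)$ has a finite positive limit as $r\to\infty$, where $0<\alpha\le2$. This holds for the SE kernel with $\alpha=2$ and for the Matérn kernels with $\alpha=1$. The following are equivalent.*

*(a) For each $\theta\in(0,\infty)^2$, the eigenvalues of $R_\theta$ stay in a compact subset of $(0,\infty)$ as $n$ varies.*

*(b) Condition 3.1 holds and $\ln N(r)=o(r^\alpha)$.*

**Proof.** Under (b), the row sums of $R_\theta$ are at most $\theta_1\sum_{k\ge0}N(k+1)F(\sqrt{\theta_2}\,k)<\infty$, and Corollary 4.7 gives the lower bound.

Under (a), the design is separated. By Lemma 4.1(b), $N(r)F(\sqrt{\theta_2}\,r)^2$ is bounded in $r$. Hence $\limsup_r r^{-\alpha}\ln N(r)\le C\theta_2^{\alpha/2}$, with $C$ depending only on $F$. It remains to let $\theta_2\to0$. ∎

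## 5. Asymptotic results for maximum likelihood

We return to the model (2). A single upper bound provides all the matrix estimates that are needed. The following lemma is proved in Appendix B.

**Lemma 5.1.** *Assume Condition 3.1, and assume that Condition 3.2 holds for $Q=R_{(1,\sigma)}$, for some $0<\sigma<\underline\theta_2$. Then $\|R_\theta^{-1}\|_{\rm op}$ is bounded uniformly in $n$ and $\theta\in\Theta$. Moreover, for each multi-index $\alpha$ there is a constant $C_\alpha$ such that $|(\partial^\alpha R_\theta)_{ij}|\le C_\alpha Q_{ij}$ on $\Theta$. In particular, $\|\partial^\alpha R_\theta\|_{\rm op}$ is uniformly bounded.*

The usual identifiability assumptions then reduce to Condition 3.4. Once Lemma 5.1 is available, part (i) below follows the standard scheme of [2, 17].

**Theorem 5.2.** *Make the assumptions of Lemma 5.1.*

*(i) If Condition 3.4 holds, then the eigenvalues of $M_n$ eventually stay in a compact subset of $(0,\infty)$, and*

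$$\sqrt n\,M_n^{1/2}\big(\widehat\theta_n-\theta_0\big)\longrightarrow\mathcal N(0,I_2)\quad\text{in distribution.}$$

*(ii) If Condition 3.4 fails, then no estimator of $\theta_2$ has error $O_{\mathbb P}(n^{-1/2})$ uniformly over a neighborhood of $\theta_0$.*

**Proof.** Below, $c$ and $C$ denote positive constants independent of $n$ and $\theta$. Put

$$D_n(\theta)=\mathbb E[\mathcal L_n(\theta)-\mathcal L_n(\theta_0)]=\frac1n\sum_{i=1}^n(\nu_i-1-\ln\nu_i),$$

where the $\nu_i$ are the eigenvalues of $R_\theta^{-1/2}R_{\theta_0}R_\theta^{-1/2}$. By Lemma 5.1 they lie in a fixed compact subset of $(0,\infty)$, and

$$\frac cn\|R_\theta-R_{\theta_0}\|_2^2\le D_n(\theta)\le\frac Cn\|R_\theta-R_{\theta_0}\|_2^2.\tag{8}$$

The same lemma shows that the derivatives of $D_n$ up to order three are uniformly bounded. Also, $\nabla D_n(\theta_0)=0$ and $\nabla^2D_n(\theta_0)=2M_n$.

(i) Let $r$ be as in Condition 3.4. For $d\in[\Delta,r]$ and $\theta\in\Theta$,

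$$-\partial_{\theta_2}F\big(\sqrt{\theta_2}\,d\big)=\int ud^2e^{-\theta_2ud^2}\mu(du)\ge c.$$

So, whenever $i\ne j$ and $d_{ij}\le r$,

$$|\theta_2-\theta_{0,2}|\le C\big(|(R_\theta-R_{\theta_0})_{ij}|+|\theta_1-\theta_{0,1}|\big).$$

There are at least $n\pi_n(r)$ such ordered pairs, and the $n$ diagonal entries of $R_\theta-R_{\theta_0}$ equal $\theta_1-\theta_{0,1}$. By (8), for large $n$,

$$D_n(\theta)\ge c|\theta-\theta_0|^2\qquad(\theta\in\Theta).\tag{9}$$

In particular, $cI_2\preceq M_n\preceq CI_2$.

Let $Z_n=\mathcal L_n-\mathbb E\mathcal L_n$, and let $\xi=R_{\theta_0}^{-1/2}y$, a standard Gaussian vector. Then

$$\partial^\alpha Z_n(\theta)=\frac1n\big(\xi^\top B_\alpha\xi-\operatorname{tr}B_\alpha\big),\qquad B_\alpha=R_{\theta_0}^{1/2}\,\partial^\alpha(R_\theta^{-1})\,R_{\theta_0}^{1/2}.\tag{10}$$

For $|\alpha|\le4$, Lemma 5.1 gives $\|B_\alpha\|_{\rm op}\le C$, so the variance of (10) is at most $C/n$. Integrate over $\Theta$ and use the Sobolev embedding $W^{4,2}(\Theta)\subset C^2(\Theta)$. This gives $\|Z_n\|_{C^2(\Theta)}=O_{\mathbb P}(n^{-1/2})$. By (9) and the definition of $\widehat\theta_n$,

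$$c|\widehat\theta_n-\theta_0|^2\le Z_n(\theta_0)-Z_n(\widehat\theta_n)\le|\widehat\theta_n-\theta_0|\,\sup_\Theta|\nabla Z_n|.$$

Hence $\widehat\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$.

With probability tending to one, $\widehat\theta_n$ is interior to $\Theta$. Taylor's formula then gives

$$0=\nabla\mathcal L_n(\widehat\theta_n)=\nabla Z_n(\theta_0)+2M_n(\widehat\theta_n-\theta_0)+O_{\mathbb P}(n^{-1}).$$

The covariance matrix of $\nabla Z_n(\theta_0)$ is $4M_n/n$. So, for a unit vector $b$, the variable $\frac12\sqrt n\,b^\top M_n^{-1/2}\nabla Z_n(\theta_0)$ has variance one. By (10), it is distributed as $\sum_ic_{n,i}(\xi_i^2-1)$, with $\max_i|c_{n,i}|=O(n^{-1/2})$. Lyapunov's central limit theorem and the Cramér–Wold device complete the proof of (i).

(ii) Let $\bar\lambda=\sup_n\lambda_{\max}(Q)$. Then $\sum_{i,j}Q_{ij}\le n\bar\lambda$ for all $n$, which forces $F(r)\to0$ as $r\to\infty$. By Lemma 4.1(b), $\sum_iQ_{ij}^2\le\bar\lambda$ for each $j$. Separating the indices $j$ that have a neighbor within distance $r$ from the others, we find

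$$\frac1n\sum_{i\ne j}Q_{ij}^2\le\bar\lambda\,\pi_n(r)+\bar\lambda\,F(\sqrt\sigma\,r).\tag{11}$$

Since Condition 3.4 fails, there is a subsequence $(n_k)$ with $\pi_{n_k}(k)\to0$. Along it, the left side of (11) tends to zero.

Fix $x>0$ and let $\theta=\theta_0+(0,x/\sqrt n)$. The Kullback–Leibler divergence of $\mathcal N(0,R_{\theta_0})$ from $\mathcal N(0,R_\theta)$ is $nD_n(\theta)/2$. The two matrices have the same diagonal. So, by (8) and Lemma 5.1, this divergence is at most $Cx^2$ times the left side of (11). By Pinsker's inequality, the total variation distance between the two laws tends to zero along $(n_k)$. As $x$ is arbitrarily large, (ii) follows. ∎

## 6. Analytical examples

The first example is a simple design to which the results of [17] do not apply.

**Example 6.1 (Perturbed step inputs).** In $\mathcal H=L^2([0,\infty))$, let $f_i=\mathbf 1_{[0,i]}+g_i$, where the $g_i$ are arbitrary with $\|g_i\|\le1/3$. Then $\big|d_{ij}-\sqrt{|i-j|}\big|\le2/3$. Hence Conditions 3.1 and 3.4 hold, and $N(r)\le1+2(r+2/3)^2$. By Corollary 4.7, the design is stable for every isotropic covariance function. By Corollary 4.8, Theorem 5.2(i) applies to the SE, Matérn and power exponential families.

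The tail condition fails in every basis. Indeed, the functions $\mathbf 1_{(i,i+1]}$ are orthonormal. So every orthogonal projection $\Pi$ of finite rank satisfies $\liminf_i\|(I-\Pi)(f_{i+1}-f_i)\|\ge1/3$.

The second example, a classical lattice computation, concerns the form of (3).

**Example 6.2 (Dense lattices).** Fix $0<s<t$ and $\Delta>0$. Let $\omega_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball of $\mathbb R^d$. By the Minkowski–Hlawka theorem, there is a lattice sphere packing of density at least $2^{-d}$ [10]. In other words, there is a lattice $\Gamma\subset\mathbb R^d$ with minimal distance $\Delta$ and covolume $V\le\omega_d\Delta^d$. Poisson summation gives

$$\vartheta_t(\xi):=\sum_{x\in\Gamma}e^{-t|x|^2+2\pi i\,x\cdot\xi}=\frac{(\pi/t)^{d/2}}{V}\sum_{k\in\Gamma^*}e^{-\pi^2|k-\xi|^2/t}.$$

The covering radius $\varrho$ of the dual lattice $\Gamma^*$ satisfies $\omega_d\varrho^d\ge1/V$, so $\varrho\ge d/(2\pi e\Delta)$. At a point $\xi$ at distance $\varrho$ from $\Gamma^*$,

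$$\vartheta_t(\xi)\le e^{-\pi^2\varrho^2/(2t)}\,2^{d/2}\,\vartheta_{2t}(\xi)\le e^{-d^2/(8e^2t\Delta^2)}\,2^{d/2}\,\vartheta_s(0).$$

Since $N(r)\le(1+2r/\Delta)^d$, we have $\ln\vartheta_s(0)=O(d\ln d)$.

On large finite boxes of $\Gamma$, we have $\Lambda_s\le\vartheta_s(0)$, and the Rayleigh quotient of $G_t$ at the vector $(e^{2\pi i\,x\cdot\xi})_x$ tends to $\vartheta_t(\xi)$. Thus $\ell=O(d\ln d)$, while $\ln(1/\lambda_{\min}(G_t))$ is at least of order $d^2$. The exponent $2$ in (3) is therefore optimal.

The last example shows that the upper bound cannot simply be dropped from Theorem 5.2. In infinite dimension, the value of an isotropic GP at a point can be recovered from an average over a sphere around it. This phenomenon goes back to Lévy [11], and is related to the microergodicity results of [4].

**Example 6.3 (A Cauchy limit).** Let $F(r)=e^{-r^2}$, let $f_1=0$, and let $f_2,f_3,\dots$ be orthonormal. Conditions 3.1 and 3.4 hold. Use the coordinates $\rho=e^{-\theta_2}$ and $\tau=\theta_1(1-\rho^2)$. Given $y_1$, the other observations are independent with law $\mathcal N(\rho y_1,\tau)$. If $\bar y$ and $\widehat v$ denote their empirical mean and variance, then

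$$n\mathcal L_n=\ln\theta_1+\frac{y_1^2}{\theta_1}+(n-1)\Big(\ln\tau+\frac{\widehat v+(\bar y-\rho y_1)^2}{\tau}\Big).$$

Almost surely, $\mathcal L_n$ converges uniformly on $\Theta$ to $\ln\tau+(\tau_0+(\rho-\rho_0)^2y_1^2)/\tau$. The only minimizer of this limit is $\theta_0$, so $\widehat\theta_n\to\theta_0$.

The likelihood equation for $\rho$ then gives $\widehat\rho=\bar y/y_1+O(1/n)$ almost surely. By the delta method,

$$\sqrt n\,\big(\widehat\theta_{n,2}-\theta_{0,2}\big)\longrightarrow\sqrt{e^{2\theta_{0,2}}-1}\;\mathcal C\quad\text{in distribution,}$$

where $\mathcal C$ is a standard Cauchy variable.

## 7. Conclusions

For isotropic GPs with separated functional inputs, the lower eigenvalue bound of increasing-domain asymptotics is a consequence of the upper bound. The only exception is the SE kernel, for which it suffices to assume the upper bound at a slightly longer length-scale. This leads to the exact growth threshold for stability, and to an ML theory whose hypotheses can be checked from the distances between the inputs.

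Our thresholds are exact for the eigenvalue bounds. We do not claim that they are necessary for asymptotic normality, and it remains open which separated designs give a non-Gaussian limit as in Example 6.3. There is also a gap of order $(\ln\ell)^2$ between the exponent in (3) and Example 6.2.

## Appendix A: Proofs of the lemmas in Section 4

**Proof of Lemma 4.1.** (a) We have $|x^*Ax'|\le\sum_{i,j}B_{ij}|x_i||x'_j|\le\|B\|_{\rm op}|x||x'|$.

(b) Take the $j$-th diagonal entry in $R^2\preceq\lambda_{\max}(R)R$.

(c) The entries of $G_T-I$ are nonnegative and at most those of $e^{-(T-s)\Delta^2}G_s$. Apply (a).

(d) By (1), $R=\int G_u\,\mu(du)$. The entries of $R$ are at least those of $\mu([0,s])G_s$, which gives the first inequality. Let $q=\lambda_{\min}(G_t)$ and $u\ge t$. By the Schur product theorem, $G_u-qI=(G_t-qI)\circ G_{u-t}\succeq0$. Integrating in $u$ gives the second inequality. ∎

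**Proof of Lemma 4.2.** Put $v=t-s'$ and $w=t-z$, so that $|w|\le v$. Write $\Lambda=\Lambda_s$ and $q=a^\top G_ta$.

*Step 1: each coordinate of $G_za$ is a trace.* Let $\mathcal F$ be the complexification of the Hilbert sum $\bigoplus_{k\ge0}\mathcal H^{\otimes k}$. For $x\in\mathcal H$, define

$$\phi(x)=\Big(\sqrt{v^k/k!}\;x^{\otimes k}\Big)_{k\ge0}\in\mathcal F,\qquad\text{so that}\qquad\langle\phi(x),\phi(x')\rangle=e^{v\langle x,x'\rangle}.$$

Let $P(x)=\langle\,\cdot\,,\phi(x)\rangle\,\phi(x)$. This operator has rank one, and its nonzero singular value is $e^{v\|x\|^2}$. Let $U$ act as multiplication by $(w/v)^k$ on the $k$-th summand. Then

$$\|U\|_{\rm op}\le1,\qquad\operatorname{tr}(UP(x))=e^{w\|x\|^2},\qquad\operatorname{tr}(P(x)P(x'))=e^{2v\langle x,x'\rangle}.$$

For each $j$, consider the self-adjoint operator of finite rank

$$A_j=\sum_ia_i\,e^{-td_{ij}^2}\,P(f_i-f_j).$$

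We have $(G_za)_j=\operatorname{tr}(UA_j)$. Therefore

$$|(G_za)_j|\le\|A_j\|_1.\tag{12}$$

*Step 2: the Frobenius norms are small.* Since $2\langle f_i-f_j,f_k-f_j\rangle=d_{ij}^2+d_{kj}^2-d_{ik}^2$,

$$\|A_j\|_2^2=\sum_{i,k}a_ia_k\,e^{-s'd_{ij}^2}\,e^{-s'd_{kj}^2}\,e^{-vd_{ik}^2}.$$

Summing over $j$ gives $a^\top(G_{s'}^2\circ G_v)a$, where $G_{s'}^2$ is the matrix square. By Lemma 4.1(a), $0\preceq G_{s'}\preceq\Lambda I$, so $G_{s'}^2\preceq\Lambda G_{s'}$. The Schur product theorem now yields

$$\sum_j\|A_j\|_2^2\le\Lambda\,a^\top(G_{s'}\circ G_v)a=\Lambda q.\tag{13}$$

*Step 3: a quasi-norm of order less than one is bounded.* The inequality $\|A_j\|_1\le\sqrt n\,\|A_j\|_2$ would lead to an estimate of the type in [20], which depends on $n$. Instead, let $p=2s/(s+s')\in(0,1)$, and note that $ps'=ps+2s(1-p)$.

For $0<p\le1$, the McCarthy–Rotfel'd inequality [14] states that $\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p$. Let $\tilde a=(|a_i|)_i$. Using this inequality, then Hölder's inequality and Lemma 4.1(b), we get

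$$\|A_j\|_p^p\le\sum_i|a_i|^pe^{-ps'd_{ij}^2}=\sum_i\big(|a_i|e^{-sd_{ij}^2}\big)^p\big(e^{-2sd_{ij}^2}\big)^{1-p}\le(G_s\tilde a)_j^p\;\Lambda^{1-p}.$$

As $|G_s\tilde a|\le\Lambda$, it follows that

$$\sum_j\|A_j\|_p^2\le\Lambda^{2/p}.\tag{14}$$

*Step 4: interpolation.* Let $\eta=1-s/s'$. Then $\eta/2+(1-\eta)/p=1$. Hölder's inequality for the singular values gives $\|A_j\|_1\le\|A_j\|_2^\eta\,\|A_j\|_p^{1-\eta}$. Combining (12), Hölder's inequality in $j$, (13) and (14), we obtain

$$|G_za|^2\le\Big(\sum_j\|A_j\|_2^2\Big)^\eta\Big(\sum_j\|A_j\|_p^2\Big)^{1-\eta}\le(\Lambda q)^\eta\,\Lambda^{2(1-\eta)/p}=\Lambda^2q^\eta.\qquad∎$$

**Proof of Lemma 4.4.** Consider the rooted tree with generations $0,\dots,m$, in which every vertex outside the last generation has $m$ children. Attach orthonormal vectors $e_x$ to its vertices. Put

$$r=\sqrt{\tfrac12\ln m},\qquad\delta=r^{-1/2},\qquad\gamma=e^{-\delta^2},\qquad\varepsilon=e^{-2r\delta-\delta^2}.$$

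Then $\gamma\to1$ and $\varepsilon\to0$ as $m\to\infty$. Let $X_m$ consist of the points

$$f_x=r\,e_x+(r+\delta)\sum_{x'\text{ a strict ancestor of }x}e_{x'}.$$

Let $x\ne x'$ lie respectively $k$ and $l$ generations below their last common ancestor, with $k\ge l$. Then

$$\|f_x-f_{x'}\|^2=\begin{cases}r^2+\delta^2+(k-1)(r+\delta)^2,&l=0,\\[2pt]2r^2+(k+l-2)(r+\delta)^2,&l\ge1.\end{cases}$$

In particular, $X_m$ is $r$-separated. Since $e^{-r^2}=m^{-1/2}$ and $e^{-(r+\delta)^2}=\varepsilon m^{-1/2}$,

$$(G_1)_{xx'}=\begin{cases}\gamma\,\varepsilon^{k-1}\,m^{-k/2},&l=0,\\[2pt]\varepsilon^{k+l-2}\,m^{-(k+l)/2},&l\ge1.\end{cases}$$

Define a matrix $S$ by $S_{xx'}=m^{-1/2}$ if $x'$ is the parent of $x$, and $S_{xx'}=0$ otherwise. Its nonzero columns are orthonormal, so $\|S\|_{\rm op}=1$. The $(x,x')$ entry of $S^k(S^\top)^l$ equals $m^{-(k+l)/2}$ if the $k$-th ancestor of $x$ is the $l$-th ancestor of $x'$, and equals zero otherwise.

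Let $\Pi$ be the coordinate projection on the vertices other than the root. Separating the diagonal, the parent–child pairs and the pairs of siblings from the other entries, we can write

$$G_1=I+\gamma(S+S^\top)+\big(SS^\top-m^{-1}\Pi\big)+E,$$

where, entrywise,

$$0\le E\le\sum_{\substack{k,l\ge0\\ \max(k,l)\ge2}}\varepsilon^{(k-1)_++(l-1)_+}\,S^k(S^\top)^l.$$

By Lemma 4.1(a), $\|E\|_{\rm op}\le\big(1+\frac1{1-\varepsilon}\big)^2-4$, which tends to zero. Consequently,

$$\big\|G_1-(I+S)(I+S)^\top\big\|_{\rm op}\longrightarrow0.$$

The matrix $(I+S)(I+S)^\top$ has norm at most $4$, which gives the claim on $\lambda_{\max}$.

Let $h_k$ be $m^{-k/2}$ times the indicator vector of generation $k$. These vectors are orthonormal, with $S^\top h_0=0$ and $S^\top h_k=h_{k-1}$ for $k\ge1$. The vector $a=\sum_{k=0}^m(-1)^kh_k$ therefore satisfies $|a|^2=m+1$ and $(I+S)^\top a=(-1)^mh_m$. Hence $\lambda_{\min}(G_1)\le1/(m+1)+o(1)$. ∎

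## Appendix B: Proof of the lemma in Section 5

**Proof of Lemma 5.1.** Let $u_0>0$ belong to the support of $\mu$, and choose $s,t$ with $\sigma u_0<s<t<\underline\theta_2u_0$. Applying Lemma 4.1(d) to the rescaled kernels gives, for $\theta\in\Theta$,

$$\lambda_{\max}(Q)\ge\mu([0,s/\sigma])\,\Lambda_s,\qquad\lambda_{\min}(R_\theta)\ge\underline\theta_1\,\mu([t/\underline\theta_2,\infty))\,\lambda_{\min}(G_t).$$

Both intervals contain $u_0$ in their interior, so both have positive measure. Thus $\Lambda_s$ is bounded in $n$, and Theorem 4.3 bounds $\|R_\theta^{-1}\|_{\rm op}$ uniformly.

For the derivatives, we use $x^ke^{-bx}\le k!\,b^{-k}$ for $x\ge0$, with $b=\underline\theta_2-\sigma$. This gives

$$\Big|\partial_{\theta_2}^kF\big(\sqrt{\theta_2}\,d_{ij}\big)\Big|=\int(ud_{ij}^2)^ke^{-\theta_2ud_{ij}^2}\,\mu(du)\le k!\,b^{-k}\,Q_{ij}.$$

Since $R_\theta$ is linear in $\theta_1$, the entrywise bound follows. Lemma 4.1(a) turns it into a bound on the operator norm. ∎
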